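# Sharp Dimension-Free Coverage for Threshold Ridge Regression without Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract:** Threshold ridge regression selects a few of $p$ variables by looking at the data, so its prediction intervals would seem to need either a calibration sample or a restriction on $p$. We ask how much it can really overfit. Suppose that the threshold $a$ retains $s$ coefficients and discards a vector of squared norm at most $\rho sa^2$, where $\rho\ge1$. For i.i.d. data, we prove that the interval calibrated on the training residuals has worst-case conditional undercoverage of exact order
$$\min\Big\{1,\sqrt{s\log(en\rho/s)/n}\Big\}.$$
The upper bound holds in every dimension, for every distribution and under arbitrary data-driven tuning. The lower bound is attained by ordinary and by debiased ridge regression, with any fixed penalty and threshold. We also show that if the projection of the regression vector onto the row space is $s$-sparse, then it gives the exact mean response outside a set of probability $O_p\{s\log(en/s)/n\}$. This yields oracle efficiency of conformal threshold ridge intervals with no growth condition on $p$.

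*Key words and phrases:* Conformal prediction, High-dimensional regression, Overfitting, Threshold ridge regression, Training-conditional coverage.

## 1 Introduction

When $p>n$, ridge regression estimates the projection $\theta$ of the regression vector $\beta$ onto the row space of the design. Shao and Deng (2012) proposed thresholding the estimate when $\theta$ is sparse. Zhang and Politis (2022) added a bias correction and built bootstrap prediction intervals from the fitted residuals. Wu et al. (in press) combined thresholding and debiasing with split conformal prediction.

The last two analyses require $p$ to grow polynomially. Both must also pass from the training rows, where $X_i\theta=X_i\beta$, to a new row, which need not lie in the row space. Zhang and Politis assume that the new row is almost orthogonal to $\beta-\theta$ (their Assumption 5). Wu et al. center their oracle interval at $X_{n+1}\theta$ and identify $Y-X\theta$ with the noise. This suggests a basic question: *how different can a threshold ridge fit look on new observations and on its own training sample?*

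General theory gives two kinds of answer. The first counts all supports and bounds the discrepancy by a multiple of $\sqrt{s\log(ep/s)/n}$, using the Vapnik–Chervonenkis dimension of sparse halfspaces. This is void for large $p$, and necessarily so: a Lasso fit with a single variable can have coverage near zero (Section S4). The second assumes algorithmic stability, as in Barber et al. (2021) and Steinberger and Leeb (2023). Hard thresholding is discontinuous, so stability is a further assumption on the distribution.

We show that neither restriction is needed, because the vector being thresholded lies in the row space. The contributions are as follows.

1. In the classical bound, $p$ can be replaced by the observable quantity $n\rho$. No model, moment, eigenvalue or signal-strength condition is required (Theorem 1).
2. The resulting rate is sharp for all $s\le n$ and $\rho\ge1$, for the ridge estimators themselves (Theorem 2).
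3. In-sample accuracy for $\theta$ implies out-of-sample accuracy for $\beta$. In particular, a sparse projection is automatically a correct predictor at most new points (Theorems 3 and 4).

Several tools come from earlier work. Symmetrization for classes that grow with the sample appears in Shawe-Taylor et al. (1998), Gat (2001) and Cannon et al. (2002), and we use it in the relative form of Anthony and Shawe-Taylor (1993). The closest geometric result is Lemma 3.1 of Tikhomirov (2026), proved for use in sparse random embeddings. It states that the unit vectors of an $r$-dimensional subspace are at least $t$ in absolute value on at most $t^{-2s}\binom{r+s-1}{s}/s!$ different sets of $s$ coordinates. Our Lemma 1 rests on the same count of homogeneous polynomials, but involves only the norm *outside* the set, so large retained coefficients cost nothing. The gates in our lower bound borrow the idea of span programs (Karchmer and Wigderson, 1993).

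Section 2 defines the intervals, Section 3 states the results and Section 4 discusses their scope. The Supplementary Material contains all proofs.

## 2 Threshold Ridge Prediction Intervals

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. from a distribution $P$ on $\mathbb R^p\times\mathbb R$, with empirical distribution $P_n$. The $X_i$ are the rows of $\mathbf X$, the response vector is $y$, and $\mathbf X=\mathbf U\boldsymbol\Lambda\mathbf Q^\top$ is the thin singular value decomposition. Write $V\subset\mathbb R^p$ for the row space. For $h>0$, the ridge estimator and its debiased version are
$$\widehat\theta=(\mathbf X^\top\mathbf X+h\mathbf I)^{-1}\mathbf X^\top y,\qquad \widetilde\theta=\widehat\theta+h\mathbf Q(\boldsymbol\Lambda^2+h\mathbf I)^{-1}\mathbf Q^\top\widehat\theta .$$
Both belong to $V$.

For $v\in V$ and $a>0$, let $\mathcal M(v,a)=\{j:|v_j|>a\}$. The threshold estimator $\widehat b$ equals $v$ on $\mathcal M(v,a)$ and zero elsewhere. Thresholding is thus the last step, as in Zhang and Politis (2022). The *unsplit interval* is
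$$\widehat C(x)=[\,x\widehat b-\widehat q,\ x\widehat b+\widehat q\,],$$
where $\widehat q$ is the $\lceil(1-\alpha)n\rceil$-th smallest of the training residuals $|Y_i-X_i\widehat b|$. Its miscoverage given the training data is
$$\mathrm{err}=P\{Y\notin\widehat C(X)\}.$$
The split conformal interval $\widehat C_{\rm split}$ (Lei et al., 2018) has the same center. Its radius is the $\lceil(1-\alpha)(n_{\rm cal}+1)\rceil$-th smallest of $n_{\rm cal}$ independent calibration residuals.

We measure the complexity of a fit by
$$K(v,a)=\widehat s\,\log\frac{en\widehat\rho}{\widehat s},\qquad \widehat s=1\vee|\mathcal M(v,a)|,\qquad \widehat\rho=1\vee\frac{\sum_{j\notin\mathcal M(v,a)}v_j^2}{\widehat s a^2},$$
with $K(v,a)=\infty$ if $\widehat s>n$. This quantity is computed from $v$ and $a$ alone.

## 3 Theoretical Results

### 3.1 Coverage without splitting

**Theorem 1.** *Let $n$, $p$ and $P$ be arbitrary, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
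$$\Big|\sqrt{P(|Y-Xb|>t)}-\sqrt{P_n(|Y-Xb|>t)}\Big|\le\gamma:=7\sqrt{\frac{K(v,a)+\log(1/\delta)}{n}} \tag{3.1}$$
*simultaneously for all $v\in V$, $a>0$, $t\ge0$ and all $b$ supported in $\mathcal M(v,a)$. On this event, every unsplit interval satisfies*
$$\mathrm{err}\le(\sqrt\alpha+\gamma)^2 .$$
*If its training residuals are distinct, then also $\sqrt{\mathrm{err}}\ge\sqrt\alpha-\gamma-n^{-1/2}$.*

Because the bound is simultaneous, $h$ and $a$ may be chosen by cross-validation or by minimizing the width. The selected variables may be refitted by any linear method. The vector $v$ may also come from principal component regression, partial least squares, or gradient descent started at zero.

**Theorem 2.** *For each $\alpha\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $s\in\{1,\dots,n\}$, $\rho\ge1$, $h>0$ and $a>0$, and let $v$ be either $\widehat\theta$ or $\widetilde\theta$. Then there are $p$ and $P$ such that, with probability at least $1/5$, both*
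$$|\mathcal M(v,a)|\le s,\qquad\sum_{j\notin\mathcal M(v,a)}v_j^2\le\rho sa^2 \tag{3.2}$$
*and*
$$\mathrm{err}\ge\alpha+c\min\Big\{1,\sqrt{s\log(en\rho/s)/n}\Big\}.$$

The two theorems match. Under (3.2) we have $\widehat\rho\le\rho s/\widehat s$, and $x\mapsto x\log(e^2n\rho s/x^2)$ increases on $(0,s]$. Hence $K(v,a)\le2s\log(en\rho/s)$. The worst-case undercoverage of fits satisfying (3.2) therefore tends to zero in probability **if and only if** $s\log(en\rho/s)=o(n)$. For bounded $\rho$, this condition is simply $s=o(n)$.

### 3.2 The projected parameter and efficiency

Fix $\beta\in\mathbb R^p$ and let $\theta=\mathbf Q\mathbf Q^\top\beta$.

**Theorem 3.** *For every distribution of $X$, the following statements hold with probability at least $1-\delta$.*

*(a) For all $v,a,b,t$ as in Theorem 1,*
$$P(|X(b-\beta)|>t)\le2P_n(|X(b-\theta)|>t)+98\,\frac{K(v,a)+\log(1/\delta)}n .$$

*(b) If $\theta$ has $s$ nonzero coordinates, where $1\le s\le n$, then*
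$$P(X\theta\ne X\beta)\le49\,\frac{s\log(en/s)+\log(1/\delta)}n .$$

Part (b) places no sparsity condition on $\beta$, and the support of $\theta$ may be random. It shows that exact sparsity of $\theta$ already justifies identifying $Y-X\theta$ with the noise at most new points.

For the last result, $p$, $\beta$ and the distribution of $X$ may change with $n$. We make two assumptions.

**A1** $Y=X\beta+\epsilon$, where $\epsilon$ has a fixed distribution and is independent of $X$.

**A2** The density of $|\epsilon|$ is bounded, and is bounded away from zero near its $(1-\alpha)$-quantile $q$.

Let $C^*(x)=[x\beta-q,\,x\beta+q]$ be the oracle interval, centered at the true regression function. Let $e_n=n^{-1}\sum_i|X_i(\widehat b-\theta)|$ be the in-sample error.

**Theorem 4.** *Assume A1 and A2, and let $n_{\rm cal}\to\infty$. Suppose that $e_n=O_p(r_n)$ and $K(v,a)/n=O_p(k_n)$, where $r_n,k_n\to0$. Then, at an independent test point $X_0$,*
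$$\begin{aligned}\mathrm{Leb}\{\widehat C_{\rm split}(X_0)\,\triangle\,C^*(X_0)\}&=O_p\big(r_n+k_n+n_{\rm cal}^{-1/2}\big),\\ \mathrm{Leb}\{\widehat C(X_0)\,\triangle\,C^*(X_0)\}&=O_p\big(r_n+k_n^{1/2}\big).\end{aligned}$$
*For $v=\widetilde\theta$, Assumptions B1–B5 of Section S1 give $r_n=n^{-\eta}$ and $k_n=s_n\log n/n$, whatever the value of $p$.*

## 4 Discussion

The worst-case overfitting of threshold ridge regression is determined by the number of retained coefficients and the size of the discarded ones. Section S4 shows that three ingredients cannot be dropped: the row space, thresholding as the last step, and independence rather than mere exchangeability. The second is relevant in practice, since the unsplit interval can fail completely if the bias correction is applied after thresholding.

The results identify rates, and the constant in (3.1) is conservative. The distributions in Theorem 2 are extreme ones, and split conformal prediction retains the advantage of finite-sample marginal coverage at the nominal level. Any fixed scaling of the covariates is allowed, but the theorems do not cover rescaling by sample standard deviations.

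# Supplementary Material

## S1 Additional Assumptions for Theorem 4

Only the last sentence of Theorem 4 uses these conditions. Those involving the design are required to hold with probability tending to one, for fixed positive constants.

**B1** The smallest positive singular value satisfies $\lambda_r\ge cn^\eta$, and $\|\theta\|\le Cn^{\alpha_\theta}$.

**B2** $\mathbb E\epsilon=0$ and $\mathbb E|\epsilon|^m<\infty$ for some $m\ge2$.

**B3** The penalty is deterministic, with $h=O(n^{\alpha_h})$ and $\alpha_h<(3\eta-\alpha_\theta)/2$.

**B4** $a=n^{-\alpha_a}$ with $0<\alpha_a<\eta-1/m$. For some $c_a\in(0,1)$, no $|\theta_j|$ lies in $(c_aa,\,a/c_a)$. The set $\mathcal M_0=\mathcal M(\theta,a)$ has at most $s_n$ elements, where $1\le s_n=o(n/\log n)$.

**B5** $n^{-1}\sum_i\sum_{j\in\mathcal M_0}X_{ij}^2\le C$ and $n^{-1}\sum_i\big|\sum_{j\notin\mathcal M_0}X_{ij}\theta_j\big|\le Cn^{-\eta}$.

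These conditions follow those of Wu et al., who also require $p=O(n^{\alpha_p})$ and have $\alpha_p/m$ where B4 has $1/m$. The second half of B5 is not in their list B1–B6. It controls the part of $\theta$ removed by the threshold, and it holds trivially when that part is zero. A similar condition appears in Assumption 5 of Zhang and Politis (2022). All the design conditions concern the training rows only.

## S2 Lemmas and Proofs

**Lemma 1.** *Let $W\subset\mathbb R^p$ be a subspace of dimension at most $r$. Let $\mathcal F(W,s,\rho)$ be the family of $s$-element sets $S$ for which some $w\in W$ satisfies $\min_{j\in S}|w_j|\ge1$ and $\sum_{j\notin S}w_j^2\le\rho s$. Then*
$$|\mathcal F(W,s,\rho)|\le\binom{r+s-1}{s}\{e(1+\rho)\}^s .$$

*Proof.* Define a vector $\phi(w)$, indexed by the $s$-element sets $T$, by $\phi_T(w)=\prod_{j\in T}w_j$. Its entries are homogeneous polynomials of degree $s$ on $W$. The span of $\phi(W)$ therefore has dimension at most $\binom{r+s-1}{s}$. Let $\Pi$ be the orthogonal projection onto this span.

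Take $S\in\mathcal F(W,s,\rho)$ with witness $w$. Each $T$ is obtained from $S$ by deleting $i$ indices and inserting $i$ others, for some $i$. Hence
$$\frac{\|\phi(w)\|^2}{\phi_S(w)^2}\le\sum_{i=0}^s\binom si\frac{(\rho s)^i}{i!}\le e^s(1+\rho)^s,$$
where we used $s^i/i!\le e^s$. Since $\phi(w)$ lies in the range of $\Pi$,
$$\Pi_{SS}\ge\phi_S(w)^2/\|\phi(w)\|^2\ge\{e(1+\rho)\}^{-s}.$$
The diagonal entries of $\Pi$ are nonnegative and sum to its rank, which proves the bound. □

**Lemma 2.** *Attach a class of sets $\mathcal A(D)$ to each finite set $D$, so that $\mathcal A(D)$ increases with $D$. Suppose that $\mathcal A(D)$ cuts out at most $N$ subsets of $D$ whenever $|D|\le2n$. Then, for an i.i.d. sample $D_n$ and $u>0$,*
$$\mathbb P\Big(\exists A\in\mathcal A(D_n):\big|\sqrt{P(A)}-\sqrt{P_n(A)}\big|>u+\sqrt{2/n}\Big)\le4Ne^{-nu^2/2}.$$

In our application the events are projections of Borel sets, and hence universally measurable.

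*Proof.* Let $D_n'$ be an independent sample with empirical distribution $P_n'$. For fixed $A$ with $P(A)>0$,
$$\mathbb E\big\{\sqrt{P'_n(A)}-\sqrt{P(A)}\big\}^2\le\operatorname{Var}\{P_n'(A)\}/P(A)\le1/n .$$
Thus $|\sqrt{P_n'(A)}-\sqrt{P(A)}|\le\sqrt{2/n}$ with probability at least $1/2$, and this is also true when $P(A)=0$. Conditioning on $D_n$ and using monotonicity, the probability in the lemma is at most
$$2\,\mathbb P\Big(\exists A\in\mathcal A(D_n\cup D'_n):\big|\sqrt{P_n(A)}-\sqrt{P_n'(A)}\big|>u\Big).$$

Condition on both samples, and swap their $i$th members independently with probability $1/2$. This preserves the joint law and the class. If $A$ contains $k\ge1$ of the $2n$ observations, the last inequality implies $n|P_n(A)-P'_n(A)|>u\sqrt{nk}$. The left side is the absolute value of a sum of at most $k$ independent signs. Hoeffding's inequality bounds the probability by $2e^{-nu^2/2}$, and a union bound completes the proof. □

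**Lemma 3.** *Let $\mathbf B$ be positive definite. Suppose that $\mathbf A_k\to\mathbf A$, $y_k\to y$, $f_k\to f$ and $\omega_k\to\infty$, where $\mathbf A$ has full row rank. Then the minimizer of*
$$\omega_k^2\|y_k-\mathbf A_kb\|^2+b^\top\mathbf Bb-2f_k^\top b$$
*converges to the minimizer of $b^\top\mathbf Bb-2f^\top b$ subject to $\mathbf Ab=y$. The value $\omega_k=\infty$, meaning the constraint $\mathbf A_kb=y_k$, is allowed.*

*Proof.* The minimizer is
$$\mathbf B^{-1}f_k+\mathbf B^{-1}\mathbf A_k^\top(\mathbf A_k\mathbf B^{-1}\mathbf A_k^\top+\omega_k^{-2}\mathbf I)^{-1}(y_k-\mathbf A_k\mathbf B^{-1}f_k),$$
and $\mathbf A\mathbf B^{-1}\mathbf A^\top$ is invertible. □

The next lemma constructs a design with $s$ blocks of $L$ cells. In each block, ridge regression identifies the overrepresented cells and records the whole set in the position of one coefficient.

Let $I_1,\dots,I_J$, with $J=2^L-1$, list the nonempty subsets of $\{1,\dots,L\}$ in order of nonincreasing size. Fix $\kappa>0$, an integer $\tau\ge0$ with $\tau+J\le2n$, and positive scales $\omega_1,\dots,\omega_4$. A coefficient vector $b$ has coordinates $z_{gj}$ and $u_{gli}$, where $g\le s$, $j\le J$, $l\le L$ and $i\le2n$. Each observation has one of the following types.

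- **Cell $(g,l)$.** The response $Y$ is uniform on $[1,2]$. With independent standard normal $\xi_i$, drawn afresh for each observation,
$$Xb=\kappa\sum_{j:\,l\in I_j}z_{gj}+\omega_1\sum_{i=1}^{2n}\omega_2^{-i}\xi_iu_{gli}.$$
- **Gate $(g,j)$.** Here $Y=\omega_1$ and
$$Xb=\omega_1\Big(z_{g1}+\dots+z_{gj}+\omega_3\sum_{l\in I_j}u_{g,l,\tau+j}\Big).$$
- **Penalty $(g,j)$.** Here $Y=0$ and $Xb=\omega_4^{J+1-j}z_{gj}$.

Let $N_{gl}$ count the observations in cell $(g,l)$. Call block $g$ *regular* if all its gate and penalty types are observed and none of its counts $N_{gl}$ lies in $(\tau,\tau+J)$.

**Lemma 4.** *Fix $h>0$ and the types of the $n$ observations. Let $\omega_1,\omega_2,\omega_3,\omega_4$ tend to infinity successively, starting with $\omega_1$. Almost surely, $\widehat\theta$ and $\widetilde\theta$ have the same iterated limit $v^*$, which depends only on the types. Its $u$-coordinates vanish, and each block $(z_{gj})_{j\le J}$ is either zero or the uniform probability vector on some set.*

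*In a regular block, this vector is the $j$th unit vector, where $I_j=\{l:N_{gl}>\tau\}$. It is zero if that set is empty.*

*Proof.* Both estimators minimize $\|y-\mathbf Xb\|^2+h\|b-b_0\|^2$, with $b_0=0$ for $\widehat\theta$ and $b_0=\widehat\theta$ for $\widetilde\theta$. In each of the first three steps we apply Lemma 3 to $\widehat\theta$ and then to $\widetilde\theta$. The penalty rows are absorbed into $\mathbf B$.

*Step 1: $\omega_1\to\infty$.* Merge repeated gates into single weighted rows, and divide the cell and gate rows by $\omega_1$. The limiting cell rows involve only $u$ and are almost surely linearly independent. Distinct gates have linearly independent $z$-parts. Lemma 3 therefore turns these rows into constraints: $\sum_i\omega_2^{-i}\xi_iu_{gli}=0$ for each cell observation, and
$$z_{g1}+\dots+z_{gj}+\omega_3\sum_{l\in I_j}u_{g,l,\tau+j}=1 \tag{S2.1}$$
for each observed gate.

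*Step 2: $\omega_2\to\infty$.* Consider a cell with $N\ge1$ observations. Multiply its constraints by the inverse of the Gaussian matrix formed by their variables $\xi_1,\dots,\xi_N$. Then multiply the $k$th constraint by $\omega_2^k$. It now reads
$$u_{glk}+\sum_{i>N}O(\omega_2^{k-i})u_{gli}=0.$$
The limiting constraints are $u_{glk}=0$ for $k\le N_{gl}$. Together with (S2.1), they have full row rank.

*Step 3: $\omega_3\to\infty$.* Delete these zero coordinates from (S2.1). Call an observed gate *closed* if $N_{gl}\ge\tau+j$ for every $l\in I_j$. A closed gate imposes $z_{g1}+\dots+z_{gj}=1$. Any other gate, after division by $\omega_3$, converges to a nontrivial homogeneous constraint on $u$ alone. Different gates use different $u$-coordinates, so the row rank remains full. The problem now separates in $z$ and $u$, and $u=0$ for both estimators.

*Step 4: $\omega_4\to\infty$.* Fix a block and suppress $g$. If no gate is closed, then $z=0$ for both estimators. Otherwise let $j^*$ be the first closed gate. The constraints amount to $z_1+\dots+z_{j^*}=1$ and homogeneous conditions on the later coordinates. The later coordinates therefore vanish.

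Put $w_j=n_j\omega_4^{2(J+1-j)}$, where $n_j$ counts the penalty rows of type $j$, and put $t_j=h/(h+w_j)$. For $j\le j^*$, the two solutions are
$$\widehat z_j=\frac{t_j}{\sum_{k\le j^*}t_k},\qquad\widetilde z_j=\widehat z_j\Big(1+t_j-\sum_{k\le j^*}t_k\widehat z_k\Big).$$
If $n_j\ge1$ for all $j\le j^*$, both converge to the $j^*$th unit vector. Otherwise, both converge to the uniform vector on $\{j\le j^*:n_j=0\}$.

In a regular block, gate $j$ is closed exactly when $I_j\subset\{l:N_{gl}>\tau\}$. By the ordering of the subsets, the first such $I_j$ is that set itself. □

## S3 Proofs of Theorems

*Proof of Theorem 1.* Fix integers $1\le s\le n$ and $i\ge0$. For a data set $D$, let $V(D)$ be the span of its covariates. Let $\mathcal A_{s,i}(D)$ consist of the sets $\{(x,y):|y-xb|>t\}$, where $t\ge0$ and $b$ is zero or is supported in a member of $\mathcal F(V(D),s,e^i)$. This class increases with $D$.

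Suppose $|D|\le2n$. By Lemma 1, the number of supports, including the empty one, is at most $2(3en/s)^s(2e^{i+1})^s$. For a given support, the subset cut out of $D$ is determined by which of the functions $\pm(y-xb)-t$ are positive. These are at most $4n$ affine functions of at most $s+1$ variables. By the Vapnik–Chervonenkis bound for halfspaces and Sauer's lemma, they have at most
$$\{4en/(s+1)\}^{s+1}\le(4en/s)^{2s}$$
positivity patterns. Hence Lemma 2 applies with
$$N=2\{96e^{i+1}(en/s)^3\}^s .$$
Choose $u^2=(2/n)\log(2^{s+i+3}N/\delta)$. The failure probability is at most $\delta2^{-s-i-1}$, and these probabilities sum to at most $\delta$.

Given $(v,a)$ with $\widehat s\le n$, take $s=\widehat s$ and $i=\lceil\log\widehat\rho\rceil$. Either $\mathcal M(v,a)$ is empty, or $v/a$ shows that it belongs to $\mathcal F(V,s,e^i)$. Moreover,
$$\log(2^{s+i+3}N)\le s\{3\log(en/s)+2\log\widehat\rho+11\}\le14K(v,a).$$
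Since $K(v,a)\ge1$ and $\sqrt{28}+\sqrt2<7$, we obtain (3.1).

Finally, take $b=\widehat b$ and $t=\widehat q$. The empirical probability in (3.1) is at most $\alpha$, and it exceeds $\alpha-1/n$ when there are no ties. This gives both coverage statements. □

*Proof of Theorem 2.* Put $\nu=n/s$. It suffices to treat $\nu\ge\nu_0$ for a large constant $\nu_0=\nu_0(\alpha)$. Indeed, if $n\ge\nu_0>\nu$, replace $s$ by $\lfloor n/\nu_0\rfloor\ge n/(2\nu_0)$. This strengthens (3.2) and gives a coverage gap bounded below by a constant.

Below, $o(1)$ refers to $\nu\to\infty$, uniformly in the other parameters. We consider two cases.

**Case 1: $\rho\le\nu$.** Here $\log(en\rho/s)\le3\log\nu$. Rescaling $Y$ rescales $v$, so we may assume $a=3/4$.

*Step 1: The distribution.* Use the design of Lemma 4 with
$$L=\lfloor\tfrac1{10}\log_2\nu\rfloor,\qquad\kappa=\tfrac12\min(\alpha,1-\alpha).$$
Give each gate type and each penalty type probability $\nu^{1/10}/n$. Their total probability is $\mu\le2\nu^{-4/5}$. Give each cell probability $\pi_0=(1-\mu)/(sL)$, and set $\tau=\lfloor n\pi_0\rfloor$. Define $\sigma^2=n\pi_0(1-\pi_0)$ and $\Delta=\sqrt{L/\nu}$. Then
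$$\sigma^2\sim\nu/L,\qquad sL\sigma/n\sim\Delta,\qquad\mu+n^{-1/2}=o(\Delta). \tag{S3.1}$$

By Lemma 4, we can choose deterministic $\omega_4,\omega_3,\omega_2,\omega_1$, in that order, so that $\|v-v^*\|\le1/n$ with probability at least $1-1/n$. Each block of $v^*$ is either a unit vector, or has entries at most $1/2$ and squared norm at most $1/2$. On this event, the threshold retains exactly the coordinates at which $v^*$ equals one. The discarded squared norm is at most $(\sqrt{s/2}+1/n)^2\le sa^2$. Thus (3.2) holds.

Set $d_{gl}=\kappa$ if block $g$ of $v^*$ is the $j$th unit vector and $l\in I_j$, and set $d_{gl}=0$ otherwise. On the same event, every $u$-coordinate is discarded. Consequently,
$$|X\widehat b-d_{gl}|\le1/n \tag{S3.2}$$
for every observation in cell $(g,l)$, whether old or new.

*Step 2: The fit favors overrepresented cells.* Binomial point probabilities are $O(1/\sigma)$. A given block is therefore irregular with probability at most
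$$2Je^{-\nu^{1/10}}+O(LJ/\sigma)=o(1).$$
In regular blocks, $d_{gl}=\kappa\mathbf 1(N_{gl}>n\pi_0)$. It follows that
$$G:=\sum_{g,l}d_{gl}\Big(\frac{N_{gl}}n-\pi_0\Big)\ge\frac\kappa n\sum_{g,l}(N_{gl}-n\pi_0)_+-\frac\kappa n\sum_{g\text{ irregular}}\sum_l|N_{gl}-n\pi_0|.$$

By the central limit theorem, uniform integrability and (S3.1), the first term has mean at least $0.39\kappa\Delta$ for large $\nu$. Changing one observation changes it by at most $\kappa/n$. The Efron–Stein inequality then bounds its variance by $1/n=o(\Delta^2)$. The second term has mean $o(\Delta)$ by the Cauchy–Schwarz inequality. Hence $G\ge\kappa\Delta/3$ with probability $1-o(1)$.

*Step 3: The interval is too short.* Let
$$\bar d=\pi_0\sum_{g,l}d_{gl},\qquad t=2-\alpha-\bar d-\kappa\Delta/6 .$$
These depend only on the types. For large $\nu$, all the numbers $t+d_{gl}\pm1/n$ lie in $(1,2)$.

Consider the fraction of the sample consisting of cell observations with $Y\le t+d_{gl}-1/n$. Given the types, its variance is at most $1/n$ and its mean is at least
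$$t-1+\bar d+G-\widehat\mu-1/n=1-\alpha+G-\kappa\Delta/6-\widehat\mu-1/n .$$
Here $\widehat\mu=O_p(\mu)$ is the fraction of gate and penalty rows. By Step 2 and (S3.1), the fraction under consideration exceeds $1-\alpha$ with probability $1-o(1)$. By (S3.2), the residuals of these observations lie in $[0,t]$. Thus $\widehat q\le t$.

A new cell observation can then be covered only if $Y\le t+d_{gl}+1/n$. With probability $1-o(1)$, therefore,
$$1-\mathrm{err}\le\mu+t-1+\bar d+1/n\le1-\alpha-\kappa\Delta/7 .$$
Since $\Delta^2\asymp s\log\nu/n$, this settles Case 1.

**Case 2: $\rho>\nu$.** Here $\log(en\rho/s)\le3\log\rho$. Take $p=\lfloor\rho s\rfloor$ and define $t$ by $2\{1-\Phi(t)\}=s/p$, so that $t^2\sim2\log\rho$. Let
$$X=Z/\omega,\qquad Z\sim\mathcal N(0,\mathbf I_p),\qquad Y\equiv\omega y_0 .$$
Set $y_0=ha/(t\sqrt n)$ when $v=\widehat\theta$, and half this value when $v=\widetilde\theta$. In both cases, almost surely as $\omega\to\infty$,
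$$v\to(a/t)\zeta,\qquad\zeta=n^{-1/2}\sum_iZ_i^\top\sim\mathcal N(0,\mathbf I_p).$$

The selected set is eventually $S=\{j:|\zeta_j|>t\}$. Its size is binomial with integer mean $s$, so $s$ is both its median and its mode (Kaas and Buhrman, 1980). Consequently, $\mathbb P(s/2\le|S|\le s)\ge1/4$. By Markov's inequality, $\|\zeta\|^2/t^2<\rho s$ with probability at least $1-t^{-2}$. On the intersection of these events, (3.2) holds for all large $\omega$.

For large $\omega$, every $Y_i-X_i\widehat b$ is positive. Let $T_\omega$ be the $\lceil(1-\alpha)n\rceil$-th largest of the numbers $Z_i\widehat b/\|\widehat b\|$. A new observation is covered only if $Z\widehat b/\|\widehat b\|\ge T_\omega$. Hence $\mathrm{err}\ge\Phi(T_\omega)$.

The direction $\widehat b/\|\widehat b\|$ converges to $\zeta_S/\|\zeta_S\|$. Given $\zeta$, the projections of the $Z_i$ onto this direction are jointly distributed as
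$$\|\zeta_S\|/\sqrt n+\xi_i-\bar\xi,$$
with i.i.d. standard normal $\xi_i$. Therefore
$$\lim_{\omega\to\infty}T_\omega=\Phi^{-1}(\alpha)+\|\zeta_S\|/\sqrt n+O_p(n^{-1/2}).$$
On the events above, $\|\zeta_S\|\ge t\sqrt{s/2}$, and $t\to\infty$. Thus, for a sufficiently large fixed $\omega$, with probability at least $1/4-o(1)$ we have both (3.2) and
$$\mathrm{err}\ge\Phi\big\{\Phi^{-1}(\alpha)+\tfrac t2\sqrt{s/n}\big\}\ge\alpha+c\min\{1,\sqrt{s\log\rho/n}\}.$$
This settles Case 2. □

*Proof of Theorem 3.* Apply Theorem 1 to the i.i.d. pairs $(X_i,X_i\beta)$. They have the same row space, and $X_i\beta=X_i\theta$ for $i\le n$. Part (a) follows from (3.1) and $(x+\gamma)^2\le2x^2+2\gamma^2$.

For (b), take $v=b=\theta$, $t=0$, and $a$ smaller than every nonzero $|\theta_j|$. Then $\widehat\rho=1$ and the empirical probability is zero. The population probability is therefore at most $\gamma^2$. □

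*Proof of Theorem 4.*

*Step 1: Centers.* Integrating Theorem 3(a) over $t\in[0,1]$ gives
$$H:=\int\min\{1,|x(\widehat b-\beta)|\}\,dP=O_p(r_n+k_n).$$
Markov's inequality, applied given the training data, yields $|X_0(\widehat b-\beta)|=O_p(r_n+k_n)$.

*Step 2: Radii.* Let $F_0$ be the distribution function of $|\epsilon|$, and let $F_1$ be that of $|Y-X\widehat b|$ given the training data. Independence and the bounded density give $\|F_1-F_0\|_\infty\le CH$.

The empirical distribution function of the calibration residuals is uniformly within $O_p(n_{\rm cal}^{-1/2})$ of $F_1$, by the Dvoretzky–Kiefer–Wolfowitz inequality. That of the training residuals is uniformly within $O_p(k_n^{1/2})$ of $F_1$, by (3.1). The density of $F_0$ is bounded below near $q$, so the two radii differ from $q$ by $O_p(r_n+k_n+n_{\rm cal}^{-1/2})$ and $O_p(r_n+k_n^{1/2})$, respectively. Together with Step 1, this proves the two displayed rates.

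*Step 3: Rates under B1–B5.* Condition on a design satisfying the assumptions. We use the expansion of Zhang and Politis (2022),
$$\widetilde\theta-\theta=-h^2\mathbf Q(\boldsymbol\Lambda^2+h\mathbf I)^{-2}\mathbf Q^\top\theta+\mathbf Q\psi(\boldsymbol\Lambda)\mathbf U^\top\boldsymbol\epsilon,$$
where $\psi(\lambda)=\{1-h^2/(\lambda^2+h)^2\}/\lambda\le1/\lambda$. The bias term has norm at most $h^2\|\theta\|/\lambda_r^4=o(n^{-\eta})$.

Let $\ell_j=(\mathbf Q\mathbf Q^\top)_{jj}$, so that $\ell_j\le1$ and $\sum_j\ell_j\le n$. The $j$th coordinate $E_j$ of the noise term is a linear form in $\boldsymbol\epsilon$ whose coefficient vector has norm at most $\sqrt{\ell_j}/\lambda_r$. The Marcinkiewicz–Zygmund and Markov inequalities give
$$\mathbb P\Big(\max_j|E_j|>\tfrac12(1-c_a)a\ \Big|\ \mathbf X\Big)\le\frac{C\sum_j\ell_j^{m/2}}{(\lambda_ra)^m}=O\big(n^{1-m(\eta-\alpha_a)}\big)=o(1).$$
Hence $\mathcal M(\widetilde\theta,a)=\mathcal M_0$ with probability tending to one.

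For any row vector $x$ determined by the design, the expansion also gives
$$\mathbb E\{|x(\widetilde\theta-\theta)|\mid\mathbf X\}\le C\|x\|n^{-\eta}.$$
Apply this to each $X_i$ restricted to $\mathcal M_0$, and use B5. We obtain $e_n=O_p(n^{-\eta})$. Finally, $\|\widetilde\theta\|=O_p(n^{\alpha_\theta}+n^{1/2})$. Thus $\log\widehat\rho=O_p(\log n)$ and $K(\widetilde\theta,a)=O_p(s_n\log n)$. □

## S4 Counterexamples

**Sparsity alone is insufficient.** Let $Y=1$, and let the $j$th covariate be $c_jB_j$. The $B_j$ are i.i.d. Bernoulli with success probability $\pi_1\in(0,1)$, and the $c_j$ are distinct numbers in $[1,1+1/n)$. As $p\to\infty$, with probability tending to one some $B_j$ equals one on all the training rows. Let $j^*$ have the largest $c_j$ among such indices.

The optimality conditions for $(2n)^{-1}\|y-\mathbf Xb\|^2+\|b\|_1/2$ show that its unique minimizer is supported on $j^*$, with all training residuals equal to $1/(2c_{j^*})$. A new observation is covered only if $B_{j^*}=1$. The unsplit interval of this one-variable Lasso fit has coverage $\pi_1$, which may be arbitrarily small.

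**The order of debiasing and thresholding matters.** Let $Y=1$ and $X=\mathbf e_1^\top+\sqrt n\,\mathbf e_R^\top$, with $R$ uniform on $\{2,\dots,p\}$. Take $n\ge2$, $h=n$ and $a=1/4$. As $p\to\infty$, the training values of $R$ are distinct with probability tending to one. Then $\widehat\theta=\mathbf X^\top\mathbf 1/(3n)$, and thresholding gives $\mathbf e_1/3$, with $\widehat s=1$ and $\widehat\rho=16/9$.

Applying the bias correction to $\mathbf e_1/3$ adds $\mathbf X^\top\mathbf 1/(18n)$. Every training residual becomes $10/18$, while an observation with a new value of $R$ has residual $11/18$. The unsplit interval therefore has coverage $n/(p-1)\to0$.

**Exchangeability is insufficient.** Let $p=n+1$ and $\beta=\mathbf 1$. Arrange the $n+1$ rows $\mathbf 1^\top-n\mathbf e_i^\top$ in uniformly random order, and train on the first $n$. If row $j$ is left out, the training rows sum to $n\mathbf e_j^\top$, and each satisfies $X_i\mathbf e_j=1=X_i\beta$. Hence $\theta=\mathbf e_j$ has a single nonzero coordinate. Nevertheless, $X_{n+1}\theta=1-n\ne X_{n+1}\beta$ with probability one.

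## Bibliography

Anthony, M. and J. Shawe-Taylor (1993). A result of Vapnik with applications. *Discrete Applied Mathematics 47*(3), 207–217.

Barber, R. F., E. J. Candès, A. Ramdas, and R. J. Tibshirani (2021). Predictive inference with the jackknife+. *The Annals of Statistics 49*(1), 486–507.

Cannon, A., J. M. Ettinger, D. Hush, and C. Scovel (2002). Machine learning with data dependent hypothesis classes. *Journal of Machine Learning Research 2*, 335–358.

Gat, Y. (2001). A learning generalization bound with an application to sparse-representation classifiers. *Machine Learning 42*(3), 233–239.

Kaas, R. and J. M. Buhrman (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica 34*(1), 13–18.

Karchmer, M. and A. Wigderson (1993). On span programs. In *Proceedings of the Eighth Annual Structure in Complexity Theory Conference*, 102–111.

Lei, J., M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman (2018). Distribution-free predictive inference for regression. *Journal of the American Statistical Association 113*(523), 1094–1111.

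Shao, J. and X. Deng (2012). Estimation in high-dimensional linear models with deterministic design matrices. *The Annals of Statistics 40*(2), 812–831.

Shawe-Taylor, J., P. L. Bartlett, R. C. Williamson, and M. Anthony (1998). Structural risk minimization over data-dependent hierarchies. *IEEE Transactions on Information Theory 44*(5), 1926–1940.

Steinberger, L. and H. Leeb (2023). Conditional predictive inference for stable algorithms. *The Annals of Statistics 51*(1), 290–311.

Tikhomirov, K. (2026). Level-set entropy and sparse randomized embeddings. arXiv:2607.23017.

Wu, J., P. Shang, Y. Tang, L. Kong, B. Jiang, and L. Kong (in press). Efficient prediction intervals via debiased conformal threshold ridge regression, with Supplementary Material. *Statistica Sinica*, doi:10.5705/ss.202025.0383.

Zhang, Y. and D. N. Politis (2022). Ridge regression revisited: Debiasing, thresholding and bootstrap. *The Annals of Statistics 50*(3), 1401–1422. Assumption numbers refer to arXiv:2009.08071v2.
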